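# On the dimension of convex cones with a relatively solid dual cone

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a finite dimensional real linear space, a closed convex cone and its algebraic dual cone both have nonempty intrinsic core, and the intrinsic core of the dual cone consists of its strictly positive elements. We determine how far these facts extend, measuring a cone by the Hamel dimension $\kappa$ of its span modulo the lineality space of its bipolar cone. For infinite $\kappa$, the description by strict positivity holds with both sides nonempty for some cone of dimension $\kappa$ if and only if $\kappa^{\aleph_0}=\kappa$. We then study cones that are closed in the finest locally convex topology and have empty intrinsic core although their dual cone does not. Their dimensions are exactly the uncountable cardinals. For cones that are separable in their canonical norm, they are exactly the $\kappa$ with $\mathfrak b\le\kappa\le\mathfrak c$. For lattice cones, they are exactly the infinite $\kappa$ with $\operatorname{non}(\mathcal M)\le\kappa\le\mathfrak c$ or $\kappa^{\aleph_0}=\kappa$. All results are proved in ZFC.

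**Keywords:** Convex cone, dual cone, intrinsic core, Hamel dimension, norm attaining functional, cardinal characteristic

**Mathematics Subject Classification:** 46A40, 52A05, 46B10, 03E17, 90C29

## 1 Introduction

Multipliers and scalarization weights for problems with an ordering cone are taken from the dual cone. In a linear space without topology, the intrinsic core is the natural substitute for the interior of that cone. It is therefore useful to know how this set can be described, and what its nonemptiness says about the ordering cone.

Let $K$ be a convex cone in a real linear space $E$ with algebraic dual space $E'$. With the notation of Khazayel, Farajzadeh, Günther and Tammer [14], put $l(K):=K\cap(-K)$ and

$$
\begin{aligned}
K'&:=\{\psi\in E'\mid \psi\ge0\text{ on }K\},\\
K'_\oplus&:=\{\psi\in E'\mid \psi>0\text{ on }K\setminus l(K)\},\\
K''&:=\{x\in E\mid \psi(x)\ge 0\text{ for all }\psi\in K'\}.
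\end{aligned}
$$

We call $K$ *closed* if $K=K''$, which is the same as being closed in the finest locally convex topology. A convex set is *relatively solid* if its intrinsic core, denoted by $\operatorname{icor}$, is nonempty. Two questions arise from [14].

The first concerns the representation

$$
\operatorname{icor}K'=K'\cap K'_\oplus . \tag{1}
$$

It is proved in [14, Th. 4.1 (4°)] for algebraically closed cones in finite dimension. In which other dimensions can it hold?

The second concerns the statement of Adán and Novo [1, Prop. 2.3] that $K$ is relatively solid if and only if $K'$ is. Its proof was questioned in [14, Rem. 4.3]. Novo and Zălinescu [18] showed that "only if" fails for closed cones and that "if" fails for nonclosed cones. They proved "if" for closed cones whose dual cone has nonempty core, and left the general closed case open. We call a closed convex cone $K$ *exceptional* if $K'$ is relatively solid and $K$ is not. The mere existence of such cones follows from a classical fact: positive functionals on $\ell^1$ are continuous, so $(\ell^1_+)'=\ell^\infty_+$. This example relies on completeness and has dimension $\mathfrak c=2^{\aleph_0}$. In which dimensions does the implication of Adán and Novo survive?

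We answer both questions in terms of the Hamel dimension

$$
d(K):=\dim\big(\operatorname{aff}K/l(K'')\big),
$$

which is $\dim\operatorname{span}K$ for a pointed closed cone. By Theorem 3.3, if (1) holds with nonempty sides, then $d(K)$ is finite or $d(K)^{\aleph_0}=d(K)$, and all these infinite values occur. The restriction needs neither closedness nor solidness. It excludes every infinite dimension below $\mathfrak c$ and every dimension of countable cofinality. Theorem 4.1 gives the following list.

| Class of exceptional cones | Infinite cardinals $\kappa$ that occur as $d(K)$ |
|---|---|
| all | $\kappa\ge\aleph_1$ |
| separable (Definition 2.3) | $\mathfrak b\le\kappa\le\mathfrak c$ |
| lattice cones | $\operatorname{non}(\mathcal M)\le\kappa\le\mathfrak c$, or $\kappa^{\aleph_0}=\kappa$ |
| cones satisfying (1) | $\kappa^{\aleph_0}=\kappa$ |

Here $\mathfrak b$ is the bounding number, and $\operatorname{non}(\mathcal M)$ is the least size of a nonmeager set of reals. The four least dimensions satisfy $\aleph_1\le\mathfrak b\le\operatorname{non}(\mathcal M)\le\mathfrak c$, and it is consistent with ZFC that they are all different (see Goldstern, Mejía and Shelah [9]).

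The closest earlier results that we know of are the following.

- In Banach spaces, the link between strictly positive functionals, bounded bases and reflexivity is known (see Casini and Miglierina [6]). It is also known that the dimension $\kappa$ of an infinite dimensional Banach space satisfies $\kappa^{\aleph_0}=\kappa$ (see Kruse [15] and, under GCH, Goffman [8]).
- The representation (1) leads only to a normed space on which every bounded functional attains its norm. By James [11], such a space can be incomplete. Theorem 3.2 shows that it nevertheless obeys the dimension restriction of Banach spaces. Its uncountability part goes back to the work of Lindenstrauss and Phelps [17] and Fonf [7] on extreme and exposed points.
- The cardinals $\mathfrak b$ and $\operatorname{non}(\mathcal M)$ occur in the related study of barrelled spaces. Saxon and Sánchez Ruiz [19] identified $\mathfrak b$ as the least infinite dimension of a metrizable barrelled space. Brian and Stuart [5] constructed normed barrelled spaces of dimension $\operatorname{non}(\mathcal M)$. These works suggested the use of the two cardinals in Section 4.

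Section 2 collects the tools. Section 3 treats the representation (1), and Section 4 treats exceptional cones. Section 5 gives a consequence for linear scalarization, and Section 6 contains closing remarks.

## 2 Preliminaries in linear spaces

We work in ZFC. Dimension always means Hamel dimension, $\mathbb N=\{0,1,\dots\}$, and $c_{00}$ is the span of the unit sequences $e_n$. Linear functionals on a subspace are extended to the whole space when needed.

For a convex cone $K\subseteq E$ we have $\operatorname{aff}K=K-K$ and

$$
\operatorname{icor}K=\{u\in K\mid \forall\,v\in K-K\ \exists\,\delta>0:\ u+[0,\delta]\,v\subseteq K\}.
$$

Every point outside $\operatorname{aff}K$ is sent to $-1$ by a functional vanishing on $K$, so $K''\subseteq\operatorname{aff}K$. The space $l(K'')$ is the common kernel of the elements of $K'$.

### 2.1 The normed space associated with a cone

The following description of the intrinsic core is standard (cf. [14, Prop. 2.13]).

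**Lemma 2.1** *Let $C$ be a convex cone and $u\in C$.*

1° *$u\in\operatorname{icor}C$ if and only if for every $x\in C$ there is $\lambda>0$ with $\lambda u-x\in C$.*

2° *If $u\in\operatorname{icor}C$, then a point $v\in C$ lies in $\operatorname{icor}C$ if and only if $v-\varepsilon u\in C$ for some $\varepsilon>0$.*

**Proof:**

1° For necessity, use the direction $-x$. Conversely, if $x,y\in C$ and $\lambda u-x\in C$, then $u+\delta(y-x)\in C$ for $0\le\delta\le1/\lambda$.

2° Necessity follows from 1°. Sufficiency follows from 1° and the identity $\frac\lambda\varepsilon v-x=\frac\lambda\varepsilon(v-\varepsilon u)+(\lambda u-x)$. □

Thus $\varphi\in K'$ lies in $\operatorname{icor}K'$ exactly when every $\psi\in K'$ is majorized on $K$ by a multiple of $\varphi$. For such $\varphi$, define a seminorm on $\operatorname{aff}K$ by

$$
p(x):=\inf\{\varphi(u)+\varphi(v)\mid u,v\in K,\ x=u-v\}.
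$$

Let $N_K$ be the normed space $\operatorname{aff}K/\ker p$. We regard the elements of its topological dual $N_K^*$ as functionals on $\operatorname{aff}K$.

**Lemma 2.2** *Let $K$ be a convex cone and $\varphi\in\operatorname{icor}K'$.*

1° *A linear functional $g$ on $\operatorname{aff}K$ belongs to $N_K^*$ with $\|g\|\le c$ if and only if $|g|\le c\varphi$ on $K$.*

2° *$N_K^*$ consists of the restrictions of the elements of $K'-K'$. Moreover, $\ker p=l(K'')$ and $\dim N_K=d(K)$.*

3° *Different choices of $\varphi$ give equivalent norms.*

**Proof:**

1° Necessity holds because $p\le\varphi$ on $K$. Conversely, $|g|\le c\varphi$ on $K$ gives $|g(u-v)|\le c(\varphi(u)+\varphi(v))$ for $u,v\in K$.

2° Elements of $K'$ are bounded by 1° and Lemma 2.1. A bounded $g$ is the difference of $\|g\|\varphi+g$ and $\|g\|\varphi$, both nonnegative on $K$. By the Hahn–Banach theorem, $\ker p$ is the common kernel of the bounded functionals, which is $l(K'')$.

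3° Any two choices majorize each other on $K$ up to constants. □

**Definition 2.3** *A convex cone $K$ with relatively solid dual cone is called separable if $N_K$ is separable. A convex cone $K$ is called a lattice cone if it is pointed and its order makes $\operatorname{aff}K$ a vector lattice.*

### 2.2 Cones generated by bounded convex sets

**Lemma 2.4** *Let $F$ be a normed space, and let $\Omega\subseteq F$ be convex, bounded and norm closed, with $0\in\Omega$ and $\operatorname{span}\Omega=F$. In $\mathbb R\times F$, put*

$$
K_\Omega:=\{(t,tx)\mid t\ge0,\ x\in\Omega\},\qquad \tau(t,x):=t .
$$

1° *$K_\Omega$ is a pointed closed convex cone with $d(K_\Omega)=1+\dim F$.*

2° *If $\operatorname{cone}\Omega$ is not relatively solid, then neither is $K_\Omega$.*

3° *If every $\chi\in F'$ that is bounded below on $\Omega$ is bounded on $\Omega$, then $\tau\in\operatorname{icor}K_\Omega'$.*

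4° *If, in addition, every such $\chi$ attains its infimum on $\Omega$, then $K_\Omega$ satisfies (1).*

**Proof:**

1° Let $(t_n,t_nx_n)\to(t,y)$ with $t_n\ge0$ and $x_n\in\Omega$. If $t>0$, then $y/t\in\Omega$. If $t=0$, then $y=0$. So $K_\Omega$ is norm closed, and the Hahn–Banach theorem gives $K_\Omega=K_\Omega''$. The remaining assertions are clear.

2° The criterion of Lemma 2.1 (1°) passes to linear images, and $\operatorname{cone}\Omega$ is the projection of $K_\Omega$ to $F$.

3° For $\psi\in K_\Omega'$, the functional $\psi(0,\cdot)$ is at least $-\psi(1,0)$ on $\Omega$. Hence $\psi\le c$ on $\{1\}\times\Omega$ for some $c>0$, that is, $c\tau-\psi\in K_\Omega'$.

4° By Lemma 2.1 (2°), $\psi\in K'_\Omega$ lies in $\operatorname{icor}K'_\Omega$ if and only if its infimum on $\{1\}\times\Omega$ is positive. The infimum is attained, so this means that $\psi>0$ on $K_\Omega\setminus\{0\}$. □

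### 2.3 An avoidance lemma

We use the following descriptions (see Blass [4]). The second is a theorem of Miller and Bartoszyński [3].

- $\mathfrak b$ is the least size of a family $\mathcal F\subseteq\mathbb N^{\mathbb N}$ such that
$$\forall\,h\in\mathbb N^{\mathbb N}\ \exists\,f\in\mathcal F:\quad f(k)\ge h(k)\text{ for infinitely many }k. \tag{2}$$
- $\operatorname{non}(\mathcal M)$ is the least size of a family $\mathcal F\subseteq\mathbb N^{\mathbb N}$ such that
$$\forall\,h\in\mathbb N^{\mathbb N}\ \exists\,f\in\mathcal F:\quad f(k)= h(k)\text{ for infinitely many }k. \tag{3}$$

Consider sets $S_x(k)\subseteq I_k$, where $k\in\mathbb N$ and $x$ runs through an index set $T$. We call this system *avoidable* if there are $i_k\in I_k$ such that, for each $x\in T$, we have $i_k\notin S_x(k)$ for all sufficiently large $k$. The next lemma uses standard coding arguments.

**Lemma 2.5** *Let $|T|=\kappa$.*

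1° *If $\kappa<\mathfrak b$, then every system of finite sets $S_x(k)\subseteq\mathbb N$ is avoidable.*

2° *If $\kappa<\operatorname{non}(\mathcal M)$, then every system of sets $S_x(k)\subseteq\mathbb N$ with $|S_x(k)|\le4^k$ is avoidable.*

3° *If $\mathfrak c\le\kappa<\kappa^{\aleph_0}$, then there are infinite cardinals $\mu_k$ with $\mu_k^{\aleph_0}<\kappa$ such that every system of countable sets $S_x(k)\subseteq\mu_k$ is avoidable.*

**Proof:**

1° The functions $k\mapsto\max(S_x(k)\cup\{0\})$ do not satisfy (2). So some sequence $(i_k)$ eventually exceeds each of them.

2° Split $\mathbb N$ into consecutive blocks $J_k$ of size $4^k$, and fix bijections $c_k:\mathbb N\to\mathbb N^{J_k}$. Choose numbers $s_{x,j}$ with $S_x(k)\subseteq\{s_{x,j}\mid j\in J_k\}$, and put $f_x(j):=c_k(s_{x,j})(j)$ for $j\in J_k$.

The family $(f_x)$ does not satisfy (3), so some $h$ agrees with each $f_x$ only finitely often. Put $i_k:=c_k^{-1}(h|_{J_k})$. If $i_k=s_{x,j}$ with $j\in J_k$, then $h(j)=f_x(j)$. For fixed $x$, this happens for only finitely many $k$.

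3° Let $\mu$ be the least cardinal with $\mu^{\aleph_0}>\kappa$. Then $\mathfrak c<\mu\le\kappa$. For $\nu<\mu$ we have $(\nu^{\aleph_0})^{\aleph_0}=\nu^{\aleph_0}\le\kappa$, and hence $\nu^{\aleph_0}<\mu$.

If $\mu$ had uncountable cofinality, every sequence in $\mu$ would be bounded, giving $\mu^{\aleph_0}=\mu\le\kappa$. So $\mu$ is the supremum of an increasing sequence of infinite cardinals $\mu_k<\mu$. They satisfy $\mu_k^{\aleph_0}<\kappa$ and $\prod_k\mu_k=\mu^{\aleph_0}>\kappa$ (see Jech [12, Lem. 5.9]).

Fix injections $c_k:\mu_0\times\dots\times\mu_k\to\mu_k$. Call $s\in\prod_k\mu_k$ bad for $x$ if $c_k(s_0,\dots,s_k)\in S_x(k)$ for infinitely many $k$. In that case every term of $s$ occurs in one of the countably many tuples in $\bigcup_kc_k^{-1}[S_x(k)]$. Thus at most $\mathfrak c$ sequences are bad for a given $x$. Since $\kappa\cdot\mathfrak c=\kappa$, some $s$ is bad for no $x$. Take $i_k:=c_k(s_0,\dots,s_k)$. □

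## 3 The intrinsic core of the dual cone in infinite dimension

We first prove a lower bound for subspaces that contain enough norming functionals.

**Proposition 3.1** *Let $Z$ be an infinite dimensional separable reflexive Banach space, and let $D$ be the closed unit ball of $Z^*$. Let $W\subseteq Z^*$ be a linear subspace such that for every $z\in Z$ there is $w\in W\cap D$ with $w(z)=\|z\|$. Then $\dim W\ge\mathfrak c$.*

Step 1 below adapts the farthest point method of Straszewicz [20]. Steps 1 and 2 show that the exposed points of $D$ span a space of uncountable dimension. This is essentially contained in Fonf [7], but we give a direct proof.

**Proof:** With the weak* topology, $D$ is compact and metrizable. Let $(z_i)_{i\ge1}$ be dense in the unit ball of $Z$, and define

$$
q(w):=\sum_{i\ge1}2^{-i}w(z_i)^2,\qquad H(z):=\max_{w\in D}\big(w(z)+q(w)\big).
$$

The quadratic form $q$ is positive definite on $Z^*$. On $D$ it is continuous and at most $1$. The function $H$ is continuous, and $\|z\|\le H(z)\le\|z\|+1$. Therefore

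$$
R:=\{(z,w)\in Z\times D\mid w(z)+q(w)=H(z)\}
$$

is closed in $Z\times D$, and so it is a Polish space. Let $\pi:R\to D$ be the second projection.

*Step 1: $\pi[R]\subseteq W$.* Let $(z,w)\in R$, and put $\tilde z:=z+2\sum_i2^{-i}w(z_i)z_i$. For $u\in D$, expanding $q$ at $w$ gives

$$
0\ge\big(u(z)+q(u)\big)-\big(w(z)+q(w)\big)=(u-w)(\tilde z)+q(u-w).
$$

Hence $w$ is the only maximizer of $u\mapsto u(\tilde z)$ on $D$. By assumption some maximizer lies in $W$, so $w\in W$.

*Step 2: $\pi[R]$ spans a space of uncountable dimension.* Otherwise $\pi[R]\subseteq\bigcup_nF_n$ for an increasing sequence of finite dimensional subspaces $F_n\subseteq Z^*$. We construct $(y_k,w_k)\in R$ and $n_0<n_1<\cdots$ with $w_k\in F_{n_k}$.

Start with $y_0=0$, a corresponding maximizer $w_0$, and a suitable $n_0$. Given $y_k$ and $n_k$, choose a nonzero $v\in Z$ annihilated by $F_{n_k}$. Since $H$ is continuous and $H\ge\|\cdot\|$, there is $y_{k+1}\in y_k+\mathbb Rv$ with

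$$
H(y_{k+1})=H(y_k)+2^{-k}.
$$

Choose a maximizer $w_{k+1}$ for $y_{k+1}$, and $n_{k+1}>n_k$ with $w_{k+1}\in F_{n_{k+1}}$.

We have $\|y_k\|\le H(y_k)\le3$, so by reflexivity $(y_k)$ has a weak cluster point $y$. If $w\in F_{n_k}$, then $w(y_j)=w(y_k)$ for all $j\ge k$, and hence $w(y)=w(y_k)$. For all $k$ and all $w\in D\cap F_{n_k}$, it follows that

$$
w(y)+q(w)\le H(y_k)<H(y_{k+1})=w_{k+1}(y)+q(w_{k+1})\le H(y).
$$

Thus no maximizer for $y$ lies in $\bigcup_nF_n$, a contradiction.

*Step 3: $\pi[R]$ contains $\mathfrak c$ linearly independent vectors.* Call an open set $U\subseteq R$ small if $\pi[U]$ spans a space of at most countable dimension. By the Lindelöf property, the union $R_0$ of all small open sets is small. By Step 2, $P:=R\setminus R_0$ is a nonempty Polish space.

If an open set $U$ meets $P$, then $\pi[U\cap P]$ spans a space of uncountable dimension, since otherwise $U$ would be small. In particular, $P$ has no isolated points.

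Let $G_n\subseteq P^n$ be the set of tuples whose images under $\pi$ are linearly independent. It is open, because independence of $w_1,\dots,w_n$ is witnessed by a nonzero determinant $\det(w_i(v_j))$ with $v_j\in Z$. It is dense, because by the previous paragraph the entries can be chosen successively in prescribed nonempty open subsets of $P$.

Mycielski's theorem (see Kechris [13, Th. 19.1]) states the following: if $P$ is a nonempty Polish space without isolated points and the sets $G_n\subseteq P^n$ are comeager, then there is a Cantor set $C\subseteq P$ such that, for all $n$, every $n$-tuple of distinct points of $C$ lies in $G_n$. The family $(\pi(r))_{r\in C}$ is then linearly independent, and it lies in $W$ by Step 1. □

**Theorem 3.2** *Let $N$ be an infinite dimensional real normed space, not necessarily complete, on which every bounded linear functional attains its norm. Then $\kappa:=\dim N$ satisfies $\kappa^{\aleph_0}=\kappa$.*

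**Proof:** Every bounded functional on the completion $X$ of $N$ attains its norm, so $X$ is reflexive by James' theorem [10].

Let $Z\subseteq X^*$ be a closed, separable, infinite dimensional subspace. Define $\rho_Z:N\to Z^*$ by $\rho_Z(x)(z):=z(x)$. This map has norm at most $1$, and every $z\in Z$ attains its norm on the unit ball of $N$. So Proposition 3.1 applies and gives

$$
\dim\rho_Z[N]\ge\mathfrak c. \tag{4}
$$

In particular, $\kappa\ge\mathfrak c$. Suppose that $\kappa<\kappa^{\aleph_0}$, and take the cardinals $\mu_k$ from Lemma 2.5 (3°).

By Amir and Lindenstrauss [2], every reflexive Banach space admits an injective bounded linear map into some $c_0(\Gamma)$. Among the coordinate functionals of such a map on $X$, choose a maximal linearly independent family $(g_\gamma)_{\gamma\in\Lambda}$. It separates the points of $X$, so $\Lambda$ is infinite. For each $x\in X$, only countably many $g_\gamma(x)$ are nonzero. Hence $\kappa\le|X|\le|\Lambda|^{\aleph_0}$, which forces $|\Lambda|>\mu_k$ for all $k$. We can therefore choose pairwise disjoint sets $I_k\subseteq\Lambda$ with $|I_k|=\mu_k$.

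Let $T$ be a Hamel basis of $N$. The countable sets $S_x(k):=\{\gamma\in I_k\mid g_\gamma(x)\neq0\}$, $x\in T$, form an avoidable system. So there are $\gamma_k\in I_k$ such that $(g_{\gamma_k}(x))_k\in c_{00}$ for every $x\in N$.

Let $Z$ be the closed span of the $g_{\gamma_k}$. It is separable and infinite dimensional. The map $w\mapsto(w(g_{\gamma_k}))_k$ embeds $\rho_Z[N]$ linearly into $c_{00}$. This contradicts (4). □

We can now determine the dimensions in which (1) is possible.

**Theorem 3.3** *The following assertions hold:*

1° *Let $K$ be a convex cone with $\emptyset\ne K'\cap K'_\oplus\subseteq\operatorname{icor}K'$. Then $d(K)$ is finite or $d(K)^{\aleph_0}=d(K)$.*

2° *Let $\kappa$ be infinite with $\kappa^{\aleph_0}=\kappa$. Then there are two pointed closed convex cones with $d(K)=\kappa$ that satisfy (1) with nonempty sides, one with nonempty core and one exceptional.*

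**Proof:**

1° If $K=l(K)$, then $d(K)=0$. Otherwise, take $\varphi\in K'\cap K'_\oplus$, use it to define $N_K$, and put $B:=\{x\in K\mid\varphi(x)=1\}$. Every point of $K\setminus l(K)$ is a positive multiple of a point of $B$. So Lemma 2.2 gives $\|g\|=\sup_B|g|$ for $g\in N_K^*$.

Fix $g\in N_K^*$, extend it to $E$, and put $\psi:=g-(\inf_Bg)\varphi$. Then $\psi$ vanishes on $l(K)$ and $\inf_B\psi=0$, so $\psi\in K'$. If the infimum were not attained, we would have $\psi\in K'\cap K'_\oplus\subseteq\operatorname{icor}K'$. Lemma 2.1 (2°) would then give $\inf_B\psi>0$, which is false.

Thus $g$ attains its infimum on $B$, and so does $-g$. Since $p\le1$ on $B$, the functional $g$ attains its norm on $N_K$. Now apply Theorem 3.2 and Lemma 2.2 (2°).

2° The space $F:=\ell^2(\kappa)$ contains $\kappa$ independent unit vectors and has cardinality $\kappa^{\aleph_0}=\kappa$. So $\dim F=\kappa$.

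First let $\Omega$ be its closed unit ball. A linear functional that is bounded below on $\Omega$ is continuous and attains its infimum there. By Lemma 2.4, the cone $K_\Omega$ satisfies (1) with nonempty sides. Its core contains $(1,0)$.

Next let $\Omega:=\{x\in F\mid x\ge0,\ \|x\|\le1\}$, and let $\chi\in F'$ satisfy $\chi\ge-s$ on $\Omega$. Suppose that there are $x_n\in\Omega$ with $\chi(x_n)\ge4^n$ for $n\ge1$. Then $x:=\sum_{n\ge1}2^{-n}x_n$ and all points $x-2^{-n}x_n$ lie in $\Omega$. This gives $\chi(x)\ge2^n-s$ for all $n$, which is impossible. So $\chi$ is bounded on $\Omega$. It is continuous because $\Omega-\Omega$ contains the unit ball, and it attains its infimum on the weakly compact set $\Omega$.

Finally, given $u\in\operatorname{cone}\Omega$, choose distinct indices $\gamma_n$ with $u(\gamma_n)\le4^{-n}$. No multiple of $u$ majorizes $\sum_{n\ge1}2^{-n}e_{\gamma_n}$, so $\operatorname{cone}\Omega$ is not relatively solid. By Lemma 2.4, $K_\Omega$ is exceptional and satisfies (1). □

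**Corollary 3.4** *The representation (1) fails for every closed convex cone with $d(K)=\aleph_0$. It also fails for every norm closed convex cone in a separable normed space with $\aleph_0\le d(K)<\mathfrak c$.*

**Proof:** By Theorem 3.3 (1°), it suffices to show that $K'\cap K'_\oplus\neq\emptyset$. For each $x\in K\setminus l(K)$ we have $-x\notin K$, so some $g\in K'$ satisfies $g(x)>0$. In the second case, $g$ can be taken continuous and of norm $1$.

By the Lindelöf property, countably many such functionals $g_n$ suffice for all $x$. In the first case, we apply this property in each member of a sequence of finite dimensional subspaces exhausting $\operatorname{aff}K/l(K)$.

In the second case, take $\sum_n2^{-n}g_n$. In the first case, let $(b_j)$ be a basis of $\operatorname{aff}K/l(K)$, and choose $c_n>0$ with $c_n|g_n(b_j)|\le2^{-n}$ for $j\le n$. Then $\sum_nc_ng_n$ converges on $\operatorname{aff}K$, and any linear extension lies in $K'\cap K'_\oplus$. □

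**Remark 3.5** Nonemptiness cannot be omitted from Theorem 3.3 (1°). For uncountable $\kappa$, let $E$ be spanned by the constant functions and the finitely supported functions on $\kappa$. Let $K$ be the cone of nonnegative functions in $E$. It is closed, has nonempty core, and satisfies $d(K)=\kappa$. For $\psi\in K'$ we have $\sum_\gamma\psi(e_\gamma)\le\psi(1)$, so $\psi$ vanishes at some $e_\gamma$. By [14, Th. 4.1 (3°)], both sides of (1) are empty.

## 4 The dimensions of exceptional cones

**Theorem 4.1** *Every exceptional cone has infinite $d(K)$. For an infinite cardinal $\kappa$, the following assertions hold:*

1° *There is an exceptional cone with $d(K)=\kappa$ if and only if $\kappa\ge\aleph_1$.*

2° *There is a separable exceptional cone with $d(K)=\kappa$ if and only if $\mathfrak b\le\kappa\le\mathfrak c$.*

3° *There is an exceptional lattice cone with $d(K)=\kappa$ if and only if $\operatorname{non}(\mathcal M)\le\kappa\le\mathfrak c$ or $\kappa^{\aleph_0}=\kappa$.*

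4° *There is an exceptional cone with $d(K)=\kappa$ satisfying (1) if and only if $\kappa^{\aleph_0}=\kappa$.*

Assertion 4° follows from Theorem 3.3. We prove the other restrictions in Section 4.1 and construct the examples in Section 4.2.

### 4.1 Restrictions on the dimension

Throughout this subsection, $K$ is exceptional and $\varphi\in\operatorname{icor}K'$ is fixed. Choose $T\subseteq K$ representing a Hamel basis of $N_K$, with $p(x)=1$ for all $x\in T$. Then $|T|=d(K)$. Put

$$
\Sigma:=\{g\in N_K^*\mid \|g\|=1,\ g\ge0\text{ on }K\}.
$$

**Lemma 4.2** *The following assertions hold:*

1° *For all $u\in K$ and $\varepsilon>0$, there is $g\in\Sigma$ with $g(u)<\varepsilon$.*

2° *For any families $(g_{k,i})_{i\in I_k}$ in $\Sigma$, $k\in\mathbb N$, the system*
$$S_x(k):=\{i\in I_k\mid g_{k,i}(x)>4^{-k}\},\qquad x\in T, \tag{5}$$
*is not avoidable.*

**Proof:**

1° Since $u\notin\operatorname{icor}K$, there is $x\in K$ with $\lambda u-x\notin K$ for all $\lambda>0$. Take $\lambda>\varphi(x)/\varepsilon$. As $K=K''$, some $g\in K'$ satisfies
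$$0\le\lambda g(u)<g(x)\le\|g\|\varphi(x).$$
So $\|g\|>0$, and $g/\|g\|$ has the required property.

2° Suppose that $(i_k)$ avoids the system. The series $\sum_k2^kg_{k,i_k}$ converges at each point of $T$, and its terms vanish on $l(K'')$. So it converges on $\operatorname{aff}K$, and its sum extends to some $\psi\in K'$. There is $c>0$ with $\psi\le c\varphi$ on $K$. Then $0\le2^kg_{k,i_k}\le c\varphi$ on $K$. By Lemma 2.2 (1°), $2^k\le c$ for all $k$, a contradiction. □

**Proposition 4.3** *If $K$ is separable, then $\mathfrak b\le d(K)\le\mathfrak c$. In all cases, $d(K)\ge\aleph_1$.*

**Proof:** Let $K$ be separable. Then $d(K)\le|N_K|\le\mathfrak c$. Choose a $p$-dense sequence $(u_n)$ in $K$. By Lemma 4.2 (1°), there are $g_n\in\Sigma$ with $g_n(u_0+\dots+u_n)<1/(n+1)$. Then $g_n(u_j)\to0$ for each $j$, and since $\|g_n\|=1$, we get $g_n(x)\to0$ for all $x\in K$.

With $I_k:=\mathbb N$ and $g_{k,n}:=g_n$, the sets (5) are finite. Lemmas 2.5 (1°) and 4.2 (2°) give $d(K)\ge\mathfrak b$.

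If $d(K)\le\aleph_0$, then $K$ is separable, which contradicts this bound. □

**Proposition 4.4** *If $K$ is a lattice cone and $\kappa:=d(K)$, then $\kappa\ge\operatorname{non}(\mathcal M)$. If moreover $\kappa\ge\mathfrak c$, then $\kappa^{\aleph_0}=\kappa$.*

**Proof:** Since $K$ is pointed and closed, $N_K=\operatorname{aff}K$. If $x=u-v$ with $u,v\in K$, then $u+v\ge|x|$, so $p(x)=\varphi(|x|)$. Hence the completion $X$ of $N_K$ is a Banach lattice whose norm is additive on the positive cone.

By the theorems of Kakutani and Maharam (see Lacey [16, Secs. 14, 15]), such a space is lattice isometric to an $\ell^1$-sum

$$
X=\Big(\bigoplus_{j\in J}L^1\big(\{0,1\}^{\Lambda_j}\big)\Big)_{\ell^1}.
$$

Here each $\Lambda_j$ is empty or infinite, and $\{0,1\}^{\Lambda_j}$ carries the usual product probability measure. Integration over a set of positive measure in one summand is a positive functional of norm $1$. Since $N_K$ is dense in $X$, its restriction belongs to $\Sigma$.

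The space $X$ has infinite dimension by Proposition 4.3, so there is an infinite sequence of pairwise disjoint sets of this kind. The corresponding functionals $g_n$ satisfy $\sum_ng_n(x)\le1$ for $x\in T$. With $g_{k,n}:=g_n$, the sets (5) have at most $4^k$ elements. Lemmas 2.5 (2°) and 4.2 (2°) give $\kappa\ge\operatorname{non}(\mathcal M)$.

Now suppose that $\mathfrak c\le\kappa<\kappa^{\aleph_0}$. Take the cardinals $\mu_k$ from Lemma 2.5 (3°), and fix $k$. If $J$ and all $\Lambda_j$ had size at most $\mu_k$, then $X$ would have a dense subset of size at most $\mu_k$. This would give $\kappa\le|X|\le\mu_k^{\aleph_0}<\kappa$. So one of two cases occurs.

*Case 1: $|J|>\mu_k$.* Let $(g_{k,i})_{i<\mu_k}$ be the integrals over $\mu_k$ different summands. At a given $x$, only countably many of them are nonzero.

*Case 2: $|\Lambda_j|>\mu_k$ for some $j$.* Choose pairwise disjoint sets $L_i\subseteq\Lambda_j$, $i<\mu_k$, each of size $2k+2$. Let $g_{k,i}(x)$ be the integral of the $j$-th component of $x$ over $\{t\mid t|_{L_i}=0\}$. This component agrees almost everywhere with a function of countably many coordinates. If $L_i$ contains none of these coordinates and $x\in T$, then independence gives $g_{k,i}(x)\le4^{-k-1}$.

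In both cases the sets (5) are countable. The system is therefore avoidable, contrary to Lemma 4.2 (2°). □

### 4.2 Construction of exceptional cones

**Proposition 4.5** *For every $\kappa\ge\aleph_1$, there is an exceptional cone with $d(K)=\kappa$.*

**Proof:** Let $F_1$ be the span of the indicator functions $1_{[0,\alpha]}$ on $\omega_1$, where $\alpha<\omega_1$, with the supremum norm. Put $\Omega_1:=\{x\in F_1\mid0\le x\le1\}$. Every element of $F_1$ vanishes beyond some countable ordinal. So $\operatorname{cone}\Omega_1$ is not relatively solid, by Lemma 2.1 (1°).

Let $\chi\in F_1'$ satisfy $\chi\ge-s$ on $\Omega_1$. Any sequence $(x_n)$ in $\Omega_1$ is supported in a single interval $[0,\alpha]$ with $\alpha<\omega_1$. Then $1_{[0,\alpha]}-x_n\in\Omega_1$, so $\chi(x_n)\le\chi(1_{[0,\alpha]})+s$. Thus $\chi$ is bounded on every sequence in $\Omega_1$, and hence on $\Omega_1$.

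Let $\Omega_2$ be the closed unit ball of any normed space of dimension $\kappa$, and put $\Omega:=\Omega_1\times\Omega_2$. A linear functional that is bounded below on $\Omega$ is bounded on both factors. Moreover, $\operatorname{cone}\Omega$ projects onto $\operatorname{cone}\Omega_1$, so it is not relatively solid. Lemma 2.4 shows that $K_\Omega$ is as required. □

**Proposition 4.6** *For $\mathfrak b\le\kappa\le\mathfrak c$, there is a separable exceptional cone with $d(K)=\kappa$.*

**Proof:** Take a family $\mathcal F$ of size $\mathfrak b$ satisfying (2). After enlarging its members, we may assume that they are strictly increasing. For $f\in\mathcal F$, define

$$
x_f(n):=\frac1{1+\min\{k\mid n\le f(k)\}} .
$$

This is a null sequence, and $x_f(n)\ge1/(k+1)$ for $n\le f(k)$.

Take all $x_f$ together with $\kappa$ of the linearly independent sequences $(r^n)_n$, $0<r<1$. Let $\mathcal Y$ be the closure of this set under coordinatewise square roots. Put

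$$
F:=c_{00}+\operatorname{span}\mathcal Y\subseteq c_0,\qquad\Omega:=\{x\in F\mid0\le x\le1\},
$$

with the supremum norm. Then $\dim F=\kappa$. We verify the required properties of $K_\Omega$ using Lemma 2.4.

*The cone is not relatively solid.* Given $u\in\operatorname{cone}\Omega$, choose $h$ with $u(h(k))\le(k+1)^{-2}$ for all $k$, and take $f$ as in (2). Then $x_f(h(k))\ge1/(k+1)$ infinitely often. So no multiple of $u$ majorizes $x_f$.

*The dual cone is relatively solid.* Let $\chi\in F'$ satisfy $\chi\ge-s$ on $\Omega$, and put $w_n:=\chi(e_n)$. Testing on indicators of finite sets gives $\sum_nw_n^-\le s$. For $x\in\Omega$ and finite $A\subseteq\mathbb N$, we have $x-1_Ax\in\Omega$. It follows that

$$
\sum_nw_n^+x(n)\le\chi(x)+s\qquad\text{for all }x\in\Omega. \tag{6}
$$

Suppose that $\sum_nw_n^+=\infty$. Choose $h$ with $\sum_{n\le h(k)}w_n^+\ge(k+1)^2$, and take $f$ as in (2). For $x=x_f$, the left side of (6) is then at least $k+1$ for infinitely many $k$, a contradiction. Hence $w\in\ell^1$.

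The functional $\chi_0(x):=\chi(x)-\sum_nw_nx(n)$ vanishes on $c_{00}$ and is bounded below on $\Omega$. If $x\in F$ is eventually nonnegative and $M>0$, then $Mx$ agrees modulo $c_{00}$ with an element of $\Omega$. Letting $M\to\infty$ gives $\chi_0(x)\ge0$.

For $y\in\mathcal Y$ and $\varepsilon>0$, the sequence $\varepsilon\sqrt y-y$ is eventually nonnegative. So $0\le\chi_0(y)\le\varepsilon\chi_0(\sqrt y)$. Therefore $\chi_0=0$, and $\chi$ is bounded on $\Omega$.

*The cone is separable.* Use $\varphi=\tau$. For $x\in\Omega$, let $x^m$ be its truncation to $\{0,\dots,m\}$, and put $\varepsilon_m:=\|x-x^m\|_\infty$. Then

$$
(1,x)-(1,x^m)=(\varepsilon_m,x-x^m)-(\varepsilon_m,0)
$$

is a difference of two elements of $K_\Omega$. Its $p$-norm is at most $2\varepsilon_m$, which tends to $0$. So the subspace $\mathbb R\times c_{00}$, which has countable dimension, is dense. □

The lattice case needs more care, because two sequences can already generate a vector lattice of dimension $\mathfrak c$. We prevent this by taking all values of the generators from one very sparse set.

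**Proposition 4.7** *Let $\kappa$ be infinite. If $\operatorname{non}(\mathcal M)\le\kappa\le\mathfrak c$ or $\kappa^{\aleph_0}=\kappa$, then there is an exceptional lattice cone with $d(K)=\kappa$.*

**Proof:** If $\kappa^{\aleph_0}=\kappa$, take the positive cone of $\ell^1(\kappa)$. The arguments in the proof of Theorem 3.3 (2°) show that it has dimension $\kappa$, that it is not relatively solid, and that all positive functionals are continuous. The summation functional therefore lies in the intrinsic core of the dual cone.

Now let $\operatorname{non}(\mathcal M)\le\kappa\le\mathfrak c$. Choose $\mathcal F\subseteq\mathbb N^{\mathbb N}$ of size $\kappa$ such that

- $\mathcal F$ satisfies (3);
- $\mathcal F$ contains $\kappa$ injective functions whose ranges have pairwise finite intersections;
- $\mathcal F$ is closed under the shift $\sigma f(k):=f(k+1)$.

Put $a_k:=2^{-k^2}$. For $f\in\mathcal F$, define $x_f\in\ell^1_+$ by

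$$
x_f(n):=\begin{cases}a_{\min f^{-1}(n)}&\text{if }n\in f[\mathbb N],\\0&\text{otherwise.}\end{cases}
$$

Then $x_f(f(k))\ge a_k$ for all $k$. If $x_f(n)=a_k$ with $k\ge1$, then $x_{\sigma f}(n)=a_{k-1}$. Each value $a_k$ is taken at most once by $x_f$, and $a_k/a_{k-1}\to0$. Hence, for every $\varepsilon>0$,

$$
x_f(n)\le\varepsilon\,x_{\sigma f}(n)\qquad\text{for all but finitely many }n. \tag{7}
$$

Let $\mathcal A$ be the Boolean algebra of subsets of $\mathbb N$ generated by the sets $\{x_f=0\}$ and $\{x_f<x_g\}$, where $f,g\in\mathcal F$. Define

$$
E:=c_{00}+\operatorname{span}\{1_Ax_f\mid A\in\mathcal A,\ f\in\mathcal F\},\qquad K:=E\cap\ell^1_+ .
$$

Since $|\mathcal A|\le\kappa$, we have $\dim E\le\kappa$. The second property of $\mathcal F$ provides $\kappa$ linearly independent vectors $x_f$, so $\dim E=\kappa$. The cone $K$ is pointed. It is closed because it is defined by the coordinate functionals.

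*The space $E$ is a vector lattice.* Let $z=c+\sum_{i=1}^m\lambda_i1_{A_i}x_{f_i}$ with $c\in c_{00}$. Partition $\mathbb N$ into finitely many sets $P\in\mathcal A$ on which each $1_{A_i}$ is constant and all order relations among $0,x_{f_1},\dots,x_{f_m}$ are constant.

On such a set $P$, either $z-c$ vanishes, or

$$
z-c=\beta_1y_1+\dots+\beta_ry_r,\qquad\beta_1\neq0,\qquad y_1>\dots>y_r>0,
$$

where the $y_j$ are among the $x_{f_i}$. In the second case, let $P$ be infinite. Then $y_1(n)=a_{k(n)}$ with $k(n)\to\infty$ along $P$, while $y_j(n)\le a_{k(n)+1}$ for $j\ge2$. So $z$ eventually has the sign of $\beta_1$ on $P$.

Consequently $|z|$ agrees modulo $c_{00}$ with a sum $\sum_P\pm1_Pz$, which belongs to $E$. Thus $K$ is a lattice cone with $\operatorname{aff}K=E$ and $d(K)=\kappa$.

*The cone is not relatively solid.* Given $u\in K$, choose $h$ with $u(h(k))\le a_k/(k+1)$, and take $f$ as in (3). Then $x_f(h(k))\ge a_k$ infinitely often. So no multiple of $u$ majorizes $x_f$.

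*The dual cone is relatively solid.* Let $\psi\in K'$ and $w_n:=\psi(e_n)\ge0$. Comparing $x\in K$ with its truncations gives $\sum_nw_nx(n)\le\psi(x)$.

Suppose that $w$ is unbounded. Choose $h$ with $w_{h(k)}\ge k/a_k$, and take $f$ as in (3). Then $\psi(x_f)\ge k$ for infinitely many $k$, a contradiction. So $w\in\ell^\infty$.

The functional $\psi_0(x):=\psi(x)-\sum_nw_nx(n)$ belongs to $K'$ and vanishes on $c_{00}$. By (7),

$$
0\le\psi_0(1_Ax_f)\le\varepsilon\,\psi_0(x_{\sigma f})\qquad\text{for all }\varepsilon>0,\ A\in\mathcal A,\ f\in\mathcal F.
$$

Hence $\psi_0=0$, and $\psi(x)\le\|w\|_\infty\sum_nx(n)$ on $K$. By Lemma 2.1 (1°), the summation functional lies in $\operatorname{icor}K'$. □

Propositions 4.3–4.7 complete the proof of Theorem 4.1.

**Remark 4.8** An exceptional cone with $d(K)=\aleph_1$ exists in ZFC. A separable one exists exactly when $\mathfrak b=\aleph_1$, and a lattice cone of this kind exists exactly when $\operatorname{non}(\mathcal M)=\aleph_1$. Each of the last two statements is independent of ZFC.

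## 5 Application to linear scalarization

Let $E$ be preordered by a convex cone $K$. A point $\bar x$ of a set $\Omega\subseteq E$ is *Pareto efficient* if no $x\in\Omega$ satisfies $\bar x-x\in K\setminus l(K)$. Minimizers of a weight from $K'_\oplus$ are Pareto efficient [14, Th. 5.7 (2°)]. For algebraically closed cones with $K\ne l(K)$ in finite dimension, these weights are exactly the elements of $\operatorname{icor}K'$ [14, Th. 4.7 (4°)]. In the dimensions excluded by Theorem 3.3, restricting the weights to $\operatorname{icor}K'$ can lose all solutions.

**Corollary 5.1** *Let $K\subseteq E$ be a convex cone with $K'_\oplus\ne\emptyset$. Assume that $d(K)$ is infinite and $d(K)^{\aleph_0}\neq d(K)$. Then there is a hyperplane $\Omega\subseteq E$ with the following properties:*

1° *All points of $\Omega$ minimize a common weight from $K'_\oplus$, and so are Pareto efficient.*

2° *Every weight from $\operatorname{icor}K'$ is unbounded below on $\Omega$.*

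**Proof:** Since $d(K)\neq0$, we have $K\neq l(K)$, and so $K'_\oplus\subseteq K'$ by [14, Lem. 4.6 (4°)]. Theorem 3.3 (1°) provides $\psi\in K'_\oplus\setminus\operatorname{icor}K'$. Put $\Omega:=\ker\psi$. Then 1° holds.

Suppose that $\varphi\in\operatorname{icor}K'$ is bounded below on $\Omega$. Then $\varphi=c\psi$ for some $c\in\mathbb R$. A positive multiple of $\varphi$ majorizes $\psi$ on $K$, so $c>0$. This gives $\psi\in\operatorname{icor}K'$, a contradiction. □

## 6 Conclusions

The representation (1), with nonempty sides, occurs in an infinite dimension $\kappa$ exactly when $\kappa^{\aleph_0}=\kappa$. In the remaining infinite dimensions, no additional hypothesis on the cone can restore it. Relative solidness passes from $K'$ to a closed cone $K$ whenever $d(K)\le\aleph_0$. It does so for separable closed cones when $d(K)<\mathfrak b$, and for closed lattice cones when $d(K)<\operatorname{non}(\mathcal M)$. None of these three bounds can be raised.

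Separability in Theorem 4.1 refers to the canonical norm of $N_K$. We have not determined the least dimension of an exceptional cone that is only required to be defined by countably many linear inequalities. It is at least $\aleph_1$ by Proposition 4.3, and the cone in Proposition 4.6 shows that it is at most $\mathfrak b$.
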